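\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par}

\newcommand{\OHP}{\textup{\textbf{Original HP}}}
\newcommand{\UHP}{\textup{\textbf{Updated HP}}}
\newcommand{\MHP}{\textup{\textbf{Modified HP}}}
\newcommand{\Con}{\mathbf{Con}}
\newcommand{\Min}{\mathbf{Min}}
\newcommand{\AW}{\mathsf{AW}}
\newcommand{\sat}{\models}

\begin{document}

\title{Arbitrary Notions of Causal Sufficiency\\ and the Halpern--Pearl Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
According to the NESS intuition, a cause is a \emph{Necessary Element of a Sufficient Set} for its effect. Beckers formalized this intuition with six notions of causal sufficiency and two readings of necessity. He proved that one of the resulting twelve definitions is the modified Halpern--Pearl (HP) definition, and that none is the original or the updated one. This paper replaces the six notions by all notions that meet four elementary conditions, and shows that Beckers's equivalence remains the only one with an HP definition. For contrastive necessity it also determines exactly which notions give a definition that \emph{implies} an HP definition. For the modified and updated definitions there is a single such notion. For the original definition, the only additional possibilities ignore the equations of all intermediate variables. Even without the four conditions, no contrastive NESS definition can count individual overdeterminers as causes, exclude preempted backups, and require dependence under some intervention. Finally, if a test of sufficiency may consult the actual values of the variables outside the set being tested, then the original definition becomes a contrastive NESS definition, but the updated one still does not.
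\end{abstract}

\section{Introduction}

When \citet{pearl} proposed to define actual causation with causal models, he set out to capture the idea that a cause is a necessary element of a sufficient set for its effect.\footnote{The acronym NESS is due to Wright; see \citet{wright}. As in \citet{beckers}, it refers here to the general intuition and not to Wright's own elaboration of it.} His proposal evolved into the three definitions known as \OHP, \UHP, and \MHP{} \citep{hp01,hp05,halpern15}. None of them is phrased in terms of sufficient sets of actual events, so one may ask whether they still capture that idea.

\citet{beckers} took up this question. He combined six notions of causal sufficiency with a \emph{contrastive} and a \emph{minimal} reading of necessity. His main theorem lists all equivalences among the twelve resulting definitions and the HP definitions.\footnote{This is his Theorem 5.3. All numbered references to that paper are to its arXiv version.} Exactly one of these equivalences involves an HP definition: contrastive necessity and \emph{actual weak sufficiency} together give \MHP. He concludes that \MHP{} formalizes the NESS intuition and that the other two do not.

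The theorem supports the negative conclusion for six notions of sufficiency only. Beckers points out that his list is not exhaustive and postpones the study of further variants. He also leaves room for the possibility that the conditions of \OHP{} encode a sufficient set in some less obvious way. Examining further notions one by one cannot settle the matter.

I therefore quantify over notions of sufficiency. Fixing some variables leaves a smaller causal model, and each of Beckers's notions tests a property of that model. I allow any property, subject to four regularity conditions that all six notions satisfy. This gives infinitely many inequivalent definitions of causation. The main result is that Beckers's equivalence is the only one that connects any of them to an HP definition, even if two definitions are identified as soon as they recognize the same parts of causes.

For contrastive necessity this follows from a stronger result, which characterizes the notions whose definition implies each HP definition. One consequence is that such a definition can go beyond \MHP{} while staying within \OHP{} only by adding causes that are parents of the effect. I then ask how much of the framework is needed. Without any regularity condition one still obtains a trilemma, which excludes \OHP, \UHP, and every definition that shares three of their basic features. With richer tests of sufficiency the two older definitions come apart.

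Several earlier results connect the HP definitions to particular notions of sufficiency. \citet{halpern08} formalizes the NESS test and gives conditions under which it matches \UHP. \citet{kunnemann} proves a duality between necessary and sufficient causes. \citet{cness} formalizes Wright's version of NESS and separates it from HP-style definitions, and \citet{xai} redescribes \MHP{} in terms of strong sufficiency. \citet{audita} show that in monotone models the NESS causes are the parts of causes according to \MHP. Each of these results fixes the notion of sufficiency in advance. To my knowledge there is no earlier classification in which that notion is the unknown.

Sections \ref{sec:sem} and \ref{sec:hp} recall causal models and the HP definitions. Section \ref{sec:suf} introduces arbitrary notions of sufficiency, and Section \ref{sec:def} states the classification. Sections \ref{sec:drop} and \ref{sec:rich} relax the assumptions. All proofs are in the Appendix.

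\section{Structural Equations Modeling}\label{sec:sem}

I use the framework of \citet{pearl}, mostly in the notation of \citet{halpernbook}.

\begin{definition}
A \emph{causal model} $M$ consists of finitely many \emph{exogenous} and \emph{endogenous} variables, each with a finite range of at least two values, and an \emph{equation} $F_V$ for each endogenous variable $V$. The equation is a function that gives the value of $V$ in terms of the other variables. A \emph{context} $\vec u$ assigns values to the exogenous variables, and a pair $K=(M,\vec u)$ is a \emph{setting}.
\end{definition}

From now on ``variable'' means endogenous variable. A variable $V$ is a \emph{parent} of $V'$, and $V'$ is a \emph{child} of $V$, if the function $F_{V'}$ depends on $V$. All models are strongly recursive: they have a \emph{causal order}, that is, a linear order in which parents precede their children. A setting thus determines an \emph{actual value} $v^*$ for each variable $V$. An \emph{intervention} $\vec T\gets\vec t$ replaces the equations of $\vec T$ by the constants $\vec t$, and $K\sat[\vec T\gets\vec t]\varphi$ means that $\varphi$ holds in the resulting solution. The set $\vec T$ may be empty.

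Three conventions apply throughout.
\begin{enumerate}
\item Each exogenous variable occurs in exactly one equation, which has the form $V=U_V$. Such a variable $V$ is a \emph{root}. All other equations involve endogenous variables only, and they may be constant.\footnote{\citet[Section 4.1]{beckers} also confines exogenous variables to equations $V=U$, and obtains this form by giving exogenous variables endogenous copies. The same construction ensures that no two roots share an exogenous variable.}
\item A variable comes with its range, and infinitely many variables of each range are available.
\item An arbitrary effect $Y=y$ is fixed, along with a value $\bar y\neq y$. Every setting contains $Y$ as a non-root. Causes, witnesses, and interventions never involve $Y$.
\end{enumerate}
In examples, variables other than $Y$ are binary, and those without a stated equation are roots. In a Boolean equation for $Y$, read $1$ as $y$ and $0$ as $\bar y$.

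The following operation is the form of intervention in which the fixed variables are removed from the model, as in \citet{halpern08}.

\begin{definition}
Let $\vec S$ be a set of variables of $K$ with $Y\notin\vec S$. The \emph{residual} $K|_{\vec S=\vec s}$, or $K|_{\vec s}$ for short, is obtained by deleting the variables $\vec S$, together with their equations and exogenous variables, and substituting $\vec s$ into the remaining equations.
\end{definition}

For formulas about the remaining variables, $K|_{\vec s}\sat[\vec T\gets\vec t]\varphi$ iff $K\sat[\vec S\gets\vec s,\vec T\gets\vec t]\varphi$. In particular, passing to $K|_{\vec s^*}$ preserves their actual values.

\section{HP Definitions}\label{sec:hp}

All definitions of causation below have the same outline.

\begin{definition}\label{def:outline}
$\vec X=\vec x$ is a \emph{cause} of $Y=y$ in $K$ if the following hold.
\begin{description}
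\item[\rm AC1.] $K\sat\vec X=\vec x\land Y=y$.
\item[\rm AC2.] A condition that depends on the definition.
\item[\rm AC3.] No restriction of $\vec X=\vec x$ to a strict subset of $\vec X$ satisfies AC2.
\end{description}
Each conjunct of a cause is \emph{part of a cause}.
\end{definition}

Contrast values $\vec x'$ are understood to differ from $\vec x$ in every component.

\begin{definition}
The HP definitions use the following versions of AC2.

\smallskip\noindent\OHP. There are values $\vec x'$ and a \emph{witness} $\vec T=\vec t$, with $\vec T$ disjoint from $\vec X$, such that
\begin{description}
\item[\rm AC2(a).] $K\sat[\vec X\gets\vec x',\vec T\gets\vec t]Y\neq y$;
\item[\rm AC2(b).] $K\sat[\vec X\gets\vec x,\vec T\gets\vec t,\vec Z\gets\vec z^*]Y=y$ for all $\vec Z$ disjoint from $\vec X\cup\vec T$.
\end{description}

\noindent\UHP. The same, except that AC2(b) must also hold, for the same sets $\vec Z$, when $\vec T\gets\vec t$ is restricted to any subset of $\vec T$.

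\smallskip\noindent\MHP. There are values $\vec x'$ and a set $\vec W$ disjoint from $\vec X$ such that $K\sat[\vec X\gets\vec x',\vec W\gets\vec w^*]Y\neq y$.
\end{definition}

Two definitions are \emph{equivalent} if they give the same causes in every setting. Since parts of causes are often treated as causes, I also use a coarser comparison. One definition \emph{implies} another if, in every setting, each part of a cause according to the first is part of a cause according to the second. Two definitions \emph{agree} if each implies the other. Equivalent definitions agree, so ruling out agreement is the stronger kind of negative result.

The following facts are known.\footnote{See \citet[Section 2.2]{halpernbook}, and \citet{eiter} for the last claim. The two implications also appear in \citet[Theorem 5.5]{beckers}.}

\begin{proposition}\label{pro:known}
\MHP{} implies \UHP, and \UHP{} implies \OHP. Causes according to \OHP{} are singletons.
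\end{proposition}

\section{Causal Sufficiency}\label{sec:suf}

\subsection{Standards of Sufficiency}

Beckers's starting point is that the causal sufficiency of $\vec S=\vec s$ concerns what happens once $\vec S$ is set to $\vec s$. The residual records what happens in that case, in all contexts and under all further interventions. This suggests the following definition.

\begin{definition}
A \emph{standard} is any set $\Phi$ of settings. The assignment $\vec S=\vec s$ is \emph{sufficient} for $Y=y$ in $K$ by that standard if $K|_{\vec s}\in\Phi$. A \emph{notion of sufficiency} is a nonempty family $\Sigma$ of standards.
\end{definition}

Families are needed because sufficiency may be relative to a parameter, such as a network. Beckers's six notions take the following form.
\begin{itemize}
\item \emph{Actual weak sufficiency} has the single standard
\[\AW=\{K: K\sat Y=y\}.\]
\emph{Weak sufficiency} instead requires $Y=y$ in every context.
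\item \emph{Actual direct sufficiency} and \emph{direct sufficiency} require $Y=y$ under every intervention on all other variables. Because $Y$ is not a root, both have the same single standard: the settings in which $F_Y$ is constantly $y$.
\item \emph{Actual strong sufficiency} has one standard for each set of variables $\vec N$ containing $Y$. A setting $K$ meets it if there are variables $\vec B\subseteq\vec N$ of $K$ and an assignment $\vec B=\vec b$ that includes $Y=y$, such that $K\sat[\vec C\gets\vec c]\vec B=\vec b$ for all $\vec c$. Here $\vec C$ consists of all variables of $K$ outside $\vec B$. This expresses sufficiency along some subnetwork of $\vec N$. \emph{Strong sufficiency} requires the same $\vec B=\vec b$ to work in every context.
\end{itemize}

Many other notions fit the definition. One of the variants that Beckers leaves for later corresponds to condition AC2(c) of \citet{hp05}. It has one standard for each set $\vec C$, which requires $Y=y$ under every assignment to the members of $\vec C$ that occur in the setting. For another example, let $\Phi_k$ consist of the settings in which $Y=y$ holds under every intervention on at most $k$ variables.

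\subsection{Regularity}

A standard need not resemble sufficiency at all. The following conditions impose a modest resemblance.

\begin{definition}
A notion of sufficiency is \emph{regular} if each of its standards $\Phi$ satisfies the following.
\begin{description}
\item[\rm R1.] If $K\in\Phi$, then $K\sat Y=y$.
\item[\rm R2.] If $F_Y$ is constantly $y$ in $K$, then $K\in\Phi$.
\item[\rm R3.] If $K\in\Phi$ and $V\neq Y$ has no parents in $K$, then $K|_{v^*}\in\Phi$.
\item[\rm R4.] If $K\in\Phi$ and $L$ results from $K$ by adding a variable without children, then $L\in\Phi$.
\end{description}
\end{definition}

R1 and R2 place the standard between the weakest and the strongest of Beckers's notions. R3 says that a sufficient set stays sufficient when we add an actual background fact that no remaining variable influences. R4 says that it stays sufficient when the model is extended with something that influences nothing. There is no requirement that a standard be computable or invariant under renaming variables, or that arbitrary supersets of sufficient sets be sufficient.

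\begin{proposition}\label{pro:regular}
Beckers's six notions, the notion corresponding to AC2(c), and the notions $\{\Phi_k\}$ are regular.
\end{proposition}

\section{Defining Causation using Sufficiency}\label{sec:def}

\subsection{An Infinite Family of Definitions}

Both of Beckers's readings of necessity make sense for any notion of sufficiency.

\begin{definition}\label{def:ness}
The definitions $\Con(\Sigma)$ and $\Min(\Sigma)$ are obtained from Definition \ref{def:outline} as follows. AC2 requires a standard $\Phi\in\Sigma$ and a \emph{witness} $\vec W$, disjoint from $\vec X$, such that $K|_{\vec x,\vec w^*}\in\Phi$ and
\begin{itemize}
\item for $\Con(\Sigma)$ (\emph{contrastive necessity}): $K|_{\vec x',\vec w^*}\notin\Phi$ for some $\vec x'$;
\item for $\Min(\Sigma)$ (\emph{minimal necessity}): $K|_{\vec w^*}\notin\Phi$.
\end{itemize}
\end{definition}

Given AC1, the empty set satisfies none of the versions of AC2 in this paper. Hence AC3 is automatic for singletons.

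\begin{proposition}\label{pro:twelve}
Applied to Beckers's six notions, Definition \ref{def:ness} gives his twelve definitions. The definitions $\Con(\{\Phi_k\})$, $k\geq0$, are pairwise inequivalent.
\end{proposition}

In his numbering, \textbf{Def 1}, \textbf{Def 2}, \textbf{Def 3}, and \textbf{Def 4} are the contrastive definitions built on actual weak, actual strong, actual direct, and weak sufficiency, respectively. He advocates \textbf{Def 2}.

\subsection{Analysis}

The main result extends the part of Beckers's theorem that concerns the HP definitions to all regular notions.

\begin{theorem}\label{thm:equiv}
Let $\Sigma$ be a regular notion of sufficiency.
\begin{enumerate}
\item $\Con(\Sigma)$ agrees with \MHP{} iff $\Sigma=\{\AW\}$, in which case the two are equivalent.
\item $\Con(\Sigma)$ agrees with neither \OHP{} nor \UHP.
\item $\Min(\Sigma)$ agrees with none of the three HP definitions.
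\end{enumerate}
\end{theorem}

The equivalence of $\Con(\{\AW\})$ and \MHP{} is Beckers's result. The converse says that \MHP{} determines its notion of sufficiency. Whoever accepts it as a formalization of the NESS intuition, with a regular notion, must accept a standard by which the empty set is sufficient for whatever actually happens. The third claim shows that the correspondence of \citet{audita} cannot be extended to all models by a different choice of regular notion.

The first two claims follow from a characterization of the implications. Call two settings \emph{similar} if they have the same variables, the same roots, and the same context. Let $G(K)$ be the set of assignments to the variables other than $Y$ at which the equation $F_Y$ of $K$ takes the value $y$.

\begin{definition}
A standard $\Phi$ is \emph{shallow} if $L\in\Phi$ whenever $L$ is similar to some $K\in\Phi$ with $G(K)\subseteq G(L)$.
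\end{definition}

A shallow standard ignores the equation of every non-root other than $Y$. Direct sufficiency is shallow. Another shallow and regular standard consists of the \emph{settled} settings: those in which $F_Y$ takes the value $y$ at every assignment that gives the roots their actual values.

\begin{theorem}\label{thm:impl}
Let $\Sigma$ be a regular notion of sufficiency.
\begin{enumerate}
\item $\Con(\Sigma)$ implies \MHP{} iff it implies \UHP{} iff $\Sigma=\{\AW\}$.
\item $\Con(\Sigma)$ implies \OHP{} iff every standard in $\Sigma$ is either $\AW$ or shallow.
\end{enumerate}
\end{theorem}

\citet[Theorem 5.5]{beckers} found that \textbf{Def 3} implies \OHP{} but not \UHP, and that \textbf{Def 2} and \textbf{Def 4} imply neither. Theorem \ref{thm:impl} gives the general rule behind these cases.

The idea for the second claim is to view a change of equations as the work of a new variable that switches between the old and the new ones. If \OHP{} denies that the switch is a cause, then the change cannot destroy sufficiency. Such changes can be composed, even when a single switch that made all of them at once would be a cause. Together with R3 and R4, they lead from any unsettled setting in $\AW$ to every setting in $\AW$. Starting from a settled setting, they allow all intermediate equations to be rewritten.

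A definition satisfies \textbf{Dependence} if $X=x$ is a cause whenever AC1 holds and $K\sat[X\gets x']Y\neq y$ for some $x'$.

\begin{corollary}\label{cor:parents}
Let $\Sigma$ be regular and suppose that $\Con(\Sigma)$ implies \OHP. Then each of its causes is a cause according to \MHP{} or consists of parents of $Y$. If it also satisfies \textup{\textbf{Dependence}}, then it gives the same verdict as \MHP{} on every $\vec X=\vec x$ that involves no parent of $Y$.
\end{corollary}

\section{Dropping Regularity}\label{sec:drop}

A defender of the older HP definitions might reject one of R1--R4. For contrastive necessity this does not produce an equivalence, as three versions of a familiar story show.

\begin{example}\label{ex:bottle}
Suzy and Billy each throw a rock at a bottle ($ST=BT=1$). The variables $SH$ and $BH$ say whether their rocks hit, and $Y$ says whether the bottle shatters. In all versions $SH=ST$ and $Y=SH\lor BH$. The remaining equation is
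\[
\begin{array}{ll}
BH=BT & \text{in \textbf{Overdetermination},}\\
BH=BT\land\lnot SH & \text{in \textbf{Late Preemption},}\\
BH=BT\lor\lnot SH & \text{in \textbf{Guarantee}.}
\end{array}
\]
The second version is the model that \citet{hp05} give for the example of \citet{hall}. In the third, a machine launches Billy's rock if Suzy's does not hit. There is then no intervention under which the shattering depends on Billy's throw.
\end{example}

Beckers calls a definition \emph{strongly counterfactual} if for each of its causes $\vec X=\vec x$ there are $\vec x'$ and $\vec T=\vec t$ such that $K\sat[\vec X\gets\vec x,\vec T\gets\vec t]Y=y$ and $K\sat[\vec X\gets\vec x',\vec T\gets\vec t]Y\neq y$. He observes that the HP definitions and their best-known relatives have this property.

\begin{theorem}\label{thm:trilemma}
There is no notion of sufficiency $\Sigma$, regular or not, such that $\Con(\Sigma)$
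\begin{enumerate}
\item counts $BT=1$ by itself as a cause in \textup{\textbf{Overdetermination}},
\item does not do so in \textup{\textbf{Late Preemption}}, and
\item is strongly counterfactual.
\end{enumerate}
In particular, $\Con(\Sigma)$ is never equivalent to \OHP{} or \UHP.
\end{theorem}

Any two of the demands can be met: \textbf{Def 1} fails only the first, \textbf{Def 4} only the second, and \textbf{Def 2} only the third. Beckers notes the last two failures in his Examples 7.3 and 7.8, and presents the latter as a special feature of \textbf{Def 2}. By Theorem \ref{thm:trilemma}, that feature is forced by its verdicts on the first two versions of the story.

For minimal necessity, some regularity is indispensable.

\begin{proposition}\label{pro:R3}
There is a notion $\Sigma$ satisfying R1, R2, and R4 such that $\Min(\Sigma)$ is equivalent to \OHP.
\end{proposition}

The notion in the proof is defined in terms of \OHP{} and so offers no analysis of it. Its purpose is to show that R3 cannot be omitted from Theorem \ref{thm:equiv}.

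\section{Original HP vs Updated HP}\label{sec:rich}

It remains to examine the assumption that sufficiency depends only on the residual. I consider two ways of giving a standard more information.

\begin{definition}
A \emph{labelled} standard is any rule that accepts or rejects $\vec S=\vec s$ as sufficient in $K$ on the basis of $K|_{\vec s}$ and the assignment $\vec S=\vec s$ itself. An \emph{informed} standard may in addition use the actual values in $K$ of the variables outside $\vec S$. For a family $\Sigma$ of such standards, $\Con(\Sigma)$ is defined as before: some standard must accept $(\vec x,\vec w^*)$ and reject some $(\vec x',\vec w^*)$.
\end{definition}

Informed standards are relevant because AC2(b) resets other variables to their actual values. When $\vec s$ is counterfactual, the residual need not reveal what those values were.

\begin{theorem}\label{thm:rich}
\leavevmode
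\begin{enumerate}
\item Theorem \ref{thm:trilemma} holds for families of labelled standards.
\item For some family $\Sigma$ of informed standards, $\Con(\Sigma)$ is equivalent to \OHP.
\item For no family $\Sigma$ of informed standards is $\Con(\Sigma)$ equivalent to \UHP.
\end{enumerate}
\end{theorem}

So there is a sense in which \OHP{} does encode a sufficient set of actual events, although the test involved concerns a chosen contingency and has to consult the actual values. The revision that led to \UHP{} removes even this reading.

\section{Conclusion}

Among all regular notions of sufficiency and both readings of necessity, exactly one combination agrees with an HP definition, namely the one that Beckers found. For contrastive necessity, actual weak sufficiency is also the only regular notion whose definition implies \UHP, and only shallow standards can be used beside it if the definition is to imply \OHP. A contrastive NESS definition that recognizes individual overdeterminers and excludes preempted backups must admit some causes on which the effect does not depend under any intervention.

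These results concern the relation between NESS definitions and the HP definitions. I have not classified the equivalences among the NESS definitions themselves, and for minimal necessity I have settled agreement but not implication.

\appendix
\section{Appendix}

\section*{Causal Sufficiency}

\begin{restated}{Proposition \ref{pro:regular}}
Beckers's six notions, the notion corresponding to AC2(c), and the notions $\{\Phi_k\}$ are regular.
\end{restated}

\begin{proof}
Each of these standards requires a collection of tests to be passed. A test asks whether $[\vec C\gets\vec c]\vec B=\vec b$ holds in a certain context, where $\vec B=\vec b$ includes $Y=y$. Except for the two strong notions, $\vec B=\{Y\}$.

One of the required tests uses the given context and an intervention, possibly empty, that assigns actual values only. This gives R1. If $F_Y$ is constantly $y$, then all tests with $\vec B=\{Y\}$ are passed, which gives R2.

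For R3, let $V$ have no parents, and use $\vec B-\{V\}$ for $K|_{v^*}$. Extend each test for $K|_{v^*}$ to a test for $K$ as follows. If $V$ is a root, give $U_V$ its actual value. If the standard requires an intervention on $V$, add $V\gets v^*$. In the extended test $V$ has the value $v^*$, so the other variables behave as in the test for $K|_{v^*}$. That test is therefore passed.

For R4, keep the same $\vec B=\vec b$. The new variable has no influence on the old ones, whether or not it is intervened on, so each new test reduces to an old one.
\end{proof}

\section*{Defining Causation using Sufficiency}

\begin{restated}{Proposition \ref{pro:twelve}}
Applied to Beckers's six notions, Definition \ref{def:ness} gives his twelve definitions. The definitions $\Con(\{\Phi_k\})$, $k\geq0$, are pairwise inequivalent.
\end{restated}

\begin{proof}
For the weak and direct notions the first claim is a change of notation. For the strong notions, \citet[Section 5.1]{beckers} requires a network $\vec N$ such that $(\vec x,\vec w^*)$ is sufficient along $\vec N$, while the comparison assignment is sufficient along no subnetwork of $\vec N$. The comparison assignment is $(\vec x',\vec w^*)$ or $\vec w^*$, depending on the reading of necessity. If this holds, then the standard for $\vec N$ verifies Definition \ref{def:ness}. Conversely, suppose the standard for $\vec N$ verifies it. Then $(\vec x,\vec w^*)$ is sufficient along some $\vec B\subseteq\vec N$, and the comparison assignment is sufficient along no subnetwork of $\vec B$. So $\vec B$ is a network as required.

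For the second claim, take $Y=X_0\lor\dots\lor X_m$ with all $X_i=1$. Fixing any $X_i$ at $1$ makes $F_Y$ constantly $y$. Hence $X_0=1$ can satisfy AC2 only with the empty witness, and it does so iff the residual at $X_0=0$ lies outside $\Phi_k$. That is the case iff $m\leq k$.
\end{proof}

I prove Theorem \ref{thm:impl} before Theorem \ref{thm:equiv}. Call $K$ and $L$ \emph{compatible} if they are similar and have a common causal order. Their \emph{switch} $\langle K,L\rangle$ is the setting with one new binary root $X$, of actual value $1$, in which every non-root follows its equation from $K$ when $X=1$ and its equation from $L$ when $X=0$. Thus
\[\langle K,L\rangle|_{X=1}=K\qquad\text{and}\qquad\langle K,L\rangle|_{X=0}=L.\]
Write $K\to L$ if $K$ and $L$ are compatible, $K\sat Y=y$, and the following holds:
\begin{quote}
whenever $L\sat[\vec T\gets\vec t]Y\neq y$, there is a set $\vec Z$ disjoint from $\vec T$ such that $K\sat[\vec T\gets\vec t,\vec Z\gets\vec z^*]Y\neq y$, where $\vec z^*$ are the actual values in $K$.
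\end{quote}

\begin{lemma}\label{lem:closed}
Suppose $\Con(\Sigma)$ implies \OHP, and let $\Phi\in\Sigma$. If $K\in\Phi$ and $K\to L$, then $L\in\Phi$.
\end{lemma}

\begin{proof}
If $L\notin\Phi$, then $X=1$ is a cause in $\langle K,L\rangle$ according to $\Con(\Sigma)$, with the empty witness. Since causes according to \OHP{} are singletons, $X=1$ is also such a cause, say with witness $\vec T=\vec t$. AC2(a) says that $L\sat[\vec T\gets\vec t]Y\neq y$. AC2(b) says that $K\sat[\vec T\gets\vec t,\vec Z\gets\vec z^*]Y=y$ for all $\vec Z$ disjoint from $\vec T$. This contradicts $K\to L$.
\end{proof}

\begin{lemma}\label{lem:edits}
Let $K\sat Y=y$, and let $L$ be compatible with $K$ and differ from it only in the equation of one non-root $V$.
\begin{enumerate}
\item[(a)] If $V=Y$ and $G(K)\subseteq G(L)$, then $K\to L$.
\item[(b)] Let $V\neq Y$, with actual value $v^*$ in $K$. Consider the assignments to all variables that satisfy the equations of $L$ for $V$ and $Y$ but violate the equation of $K$ for $V$. If each of them has $Y=y$ or $V=v^*$, then $K\to L$.
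\item[(c)] Let $V\neq Y$ have no children except possibly $Y$, and let its equation be the constant $a$ in $K$ and the constant $b$ in $L$. If $L\sat Y=y$, then $K\to K'\to L$ for some $K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under any intervention, the variables that precede $Y$ in the common order take the same values in $K$ and $L$. So if $Y=y$ results in $K$, it also results in $L$. We can therefore take $\vec Z=\emptyset$.

(b) Let $\vec s$ be the solution of $L$ under $\vec T\gets\vec t$, and suppose it has $Y\neq y$. If $V\in\vec T$, or if $\vec s$ satisfies the equation of $K$ for $V$, then $\vec s$ is also the solution of $K$ under $\vec T\gets\vec t$. In that case take $\vec Z=\emptyset$. Otherwise $\vec s$ has $V=v^*$ by hypothesis. It is then the solution of $K$ under $[\vec T\gets\vec t,V\gets v^*]$, and we take $\vec Z=\{V\}$.

(c) Let $\vec P$ be the parents of $Y$ other than $V$. Obtain $K'$ by giving $V$ the equation
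\[V=\begin{cases}b&\text{if }F_Y(b,\vec P)=y,\\ a&\text{otherwise.}\end{cases}\]
Moving $V$ to the position just before $Y$ in a causal order of $K$ gives a causal order for all three settings. An assignment that satisfies the equations of $K'$ for $V$ and $Y$ and has $V\neq a$ must have $Y=y$. Hence $K\to K'$ by (b). No member of $\vec P$ is a descendant of $V$, so $\vec P$ has the same actual values in all three settings. Since $L\sat Y=y$, it follows that $K'\sat V=b\land Y=y$. Thus $L$ sets $V$ to its actual value in $K'$, and $K'\to L$ by (b).
\end{proof}

As in the last step, replacing the equation of a non-root $V\neq Y$ by the constant $v^*$ is always an instance of (b), and it preserves all actual values. Doing so for each such $V$ in turn will be called \emph{flattening}.

\begin{restated}{Theorem \ref{thm:impl}}
Let $\Sigma$ be a regular notion of sufficiency.
\begin{enumerate}
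\item $\Con(\Sigma)$ implies \MHP{} iff it implies \UHP{} iff $\Sigma=\{\AW\}$.
\item $\Con(\Sigma)$ implies \OHP{} iff every standard in $\Sigma$ is either $\AW$ or shallow.
\end{enumerate}
\end{restated}

\begin{proof}
\emph{First claim.} Given AC1, we always have $K|_{\vec x,\vec w^*}\in\AW$, and $K|_{\vec x',\vec w^*}\notin\AW$ is AC2 of \MHP. So $\Con(\{\AW\})$ is equivalent to \MHP, as Beckers showed. A definition that implies \MHP{} implies \UHP{} by Proposition \ref{pro:known}. It remains to assume that $\Con(\Sigma)$ implies \UHP{} and to show that each $\Phi\in\Sigma$ equals $\AW$.

By R1, $\Phi\subseteq\AW$. Suppose $L\in\AW$ and $L\notin\Phi$. Let $\vec P$ be the variables that precede $Y$ in a causal order of $L$, and let $F_Y$ be the equation for $Y$ in $L$. Build $H$ from $L$ by adding a binary root $X$ of actual value $1$ and a binary variable $D$ with $D=1$ iff $\vec P=\vec p^*$, and by giving $Y$ the equation
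\[Y=\begin{cases}\bar y&\text{if }D=0,\\ y&\text{if }D=1\text{ and }X=1,\\ F_Y(\vec P)&\text{if }D=1\text{ and }X=0.\end{cases}\]
Then $H\sat D=1\land Y=y$. We have $H|_{X=1,D=1}\in\Phi$ by R2, whereas $H|_{X=0,D=1}=L\notin\Phi$. So $X=1$ is a cause in $H$ according to $\Con(\Sigma)$. It is therefore part of a cause $\vec Q=\vec q$ according to \UHP, say with contrast values $\vec q'$ and witness $\vec T=\vec t$.

Setting a single variable in $\vec P\cup\{D\}$ to a non-actual value gives $D=0$ and $Y\neq y$. Each of these variables thus satisfies AC2 by itself, with the empty witness. By AC3, $\vec Q$ contains none of them. If $\vec t$ gave one of them a non-actual value, then AC2(b) would fail for $\vec Z=\emptyset$ and the restriction of the witness to that variable. So the intervention $[\vec Q\gets\vec q',\vec T\gets\vec t]$ assigns only actual values within $\vec P\cup\{D\}$. This set contains the parents of all its members, so the intervention results in $\vec P=\vec p^*$ and $D=1$. As $F_Y(\vec p^*)=y$, it results in $Y=y$, which contradicts AC2(a).

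\medskip\noindent\emph{Second claim, from left to right.} Let $\Phi\in\Sigma$. By R1 and Lemma \ref{lem:closed}, each change described in Lemma \ref{lem:edits} preserves membership in $\Phi$. There are two cases.

\smallskip\noindent\emph{Case 1: some member of $\Phi$ is not settled.} We show that $\Phi=\AW$.

Take such a member, remove its roots one at a time using R3, and flatten the result. This gives $K\in\Phi$ in which all variables other than $Y$ have constant equations, and for which some assignment $\vec b$ lies outside $G(K)$. Change the constants to the values $\vec b$ one at a time, stopping just before the first change that would make $Y=y$ false. Say that change would take the variable $A$ from $a$ to $b$. The changes made so far are instances of Lemma \ref{lem:edits}(c), so the current setting is in $\Phi$. Now remove all variables other than $A$ and $Y$ using R3. We obtain a setting $J\in\Phi$ with equations
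\[A=a,\qquad Y=f(A),\qquad\text{where }f(b)\neq y.\]

Let $L\in\AW$, and assume first that $A$ does not occur in $L$. Four steps lead from $J$ to $L$ within $\Phi$.
\begin{enumerate}
\item Add the variables of $L$ other than $Y$ in a causal order of $L$, with their equations and context from $L$. Each has no children at the moment it is added, so R4 applies.
\item Let $Y$ follow its equation from $L$ when $A=b$, and let $Y=y$ otherwise. The old equation gives $y$ only when $A\neq b$, so Lemma \ref{lem:edits}(a) applies. A common causal order is $A$ followed by the order of $L$.
\item Change the equation of $A$ to the constant $b$. The only possible child of $A$ is $Y$, and the new setting satisfies $Y=y$ because $L$ does. So Lemma \ref{lem:edits}(c) applies.
\item Remove $A$ using R3. The result is $L$.
\end{enumerate}
If $A$ does occur in $L$, let $J'$ be a copy of $J$ in which $A$ is replaced by a variable that does not occur in $L$. The argument just given shows that $J'\in\Phi$, and repeating it from $J'$ shows that $L\in\Phi$. Hence $\AW\subseteq\Phi$, and equality follows from R1.

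\smallskip\noindent\emph{Case 2: every member of $\Phi$ is settled.} We show that $\Phi$ is shallow.

Let $K\in\Phi$, and let $L$ be similar to $K$ with $G(K)\subseteq G(L)$. Flatten $K$, and then give $Y$ its equation from $L$. Lemma \ref{lem:edits}(a) applies to the latter change, with $Y$ last in the common order. The result is in $\Phi$ and is settled. It remains to install the equations of $L$ for the other non-roots. All settings encountered in doing so are settled, since $F_Y$ and the context no longer change.

Fix a causal order of $L$ in which the roots come first. It is also a causal order of the current setting. View the equation of a non-root $V\neq Y$ as a finite table, indexed by the assignments $\vec p$ to all predecessors of $V$. It suffices to show that the entry at any $\vec p$ can be changed to any value $v$ without leaving $\Phi$.

Suppose first that $\vec p$ gives all roots their actual values. An assignment that satisfies the new equation for $V$ but not the old one extends $\vec p$. If it also satisfies the equation for $Y$, then it has $Y=y$, because the setting is settled. So Lemma \ref{lem:edits}(b) applies.

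Otherwise $\vec p$ differs from the current actual assignment $\vec p^*$ to the predecessors. First change the entry at $\vec p^*$ to $v$, which the previous paragraph allows. The actual value of $V$ is now $v$, so Lemma \ref{lem:edits}(b) allows us to change the entry at $\vec p$ to $v$. Finally restore the entry at $\vec p^*$, again by the previous paragraph.

Finitely many such changes lead to $L$. Hence $L\in\Phi$.

\medskip\noindent\emph{Second claim, from right to left.} Let $\vec X=\vec x$ be a cause in $K$ according to $\Con(\Sigma)$, with standard $\Phi$, witness $\vec W$, and contrast values $\vec x'$.

If $\Phi=\AW$, then $\vec X=\vec x$ satisfies AC2 of \MHP. No strict subset does, since it would then satisfy AC2 of $\Con(\Sigma)$. So $\vec X=\vec x$ is a cause according to \MHP, and Proposition \ref{pro:known} applies.

Now let $\Phi$ be shallow. Take any $X_1\in\vec X$ and put $\vec X_2=\vec X-\{X_1\}$. Then $K|_{x_1,\vec x_2',\vec w^*}\in\Phi$. This is immediate if $\vec X_2$ is empty. If not, its failure would make $\vec X_2=\vec x_2$ satisfy AC2 with witness $\vec W\cup\{X_1\}$, contrary to AC3. The similar setting $K|_{x_1',\vec x_2',\vec w^*}$ is not in $\Phi$, so
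\[G(K|_{x_1,\vec x_2',\vec w^*})\not\subseteq G(K|_{x_1',\vec x_2',\vec w^*}).\]
Hence there is an assignment $\vec t$ to all variables other than $X_1$ and $Y$ with $F_Y(x_1,\vec t)=y$ and $F_Y(x_1',\vec t)\neq y$. Thus $X_1$ is a parent of $Y$, and $X_1=x_1$ is a cause according to \OHP{} with witness $\vec t$.
\end{proof}

\begin{restated}{Corollary \ref{cor:parents}}
Let $\Sigma$ be regular and suppose that $\Con(\Sigma)$ implies \OHP. Then each of its causes is a cause according to \MHP{} or consists of parents of $Y$. If it also satisfies \textup{\textbf{Dependence}}, then it gives the same verdict as \MHP{} on every $\vec X=\vec x$ that involves no parent of $Y$.
\end{restated}

\begin{proof}
Every standard in $\Sigma$ is $\AW$ or shallow, so the last part of the previous proof gives the first statement. If $\vec X$ contains no parent of $Y$, then $K|_{\vec x,\vec w^*}$ and $K|_{\vec x',\vec w^*}$ are similar and have the same equation for $Y$. No shallow standard separates them. \textbf{Dependence}, applied to $X=1$ in the setting with $A=X$ and $Y=A$, therefore forces $\AW\in\Sigma$. It follows that the two versions of AC2 coincide on every $\vec X$ that contains no parent of $Y$, and on its subsets.
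\end{proof}

The first statement of the next lemma is known for particular notions of sufficiency (\citealp{halpern08}; \citealp[Proposition 5.4]{beckers}). The idea of moving conjuncts into the witness works in general.

\begin{lemma}\label{lem:min}
For every notion $\Sigma$, causes according to $\Min(\Sigma)$ are singletons. Every such cause in a residual $K|_{\vec s^*}$ is also one in $K$. A cause in $K$ with witness $\vec W$ is also a cause in $K|_{\vec w^*}$.
\end{lemma}

\begin{proof}
Suppose $K|_{\vec w^*}\notin\Phi$ and $K|_{\vec x,\vec w^*}\in\Phi$. Fix the members of $\vec X$ one at a time. The variable at which we first enter $\Phi$ satisfies AC2 by itself, with the earlier ones added to the witness. For the second statement, add $\vec S$ to the witness. For the third, use the empty witness.
\end{proof}

\begin{restated}{Theorem \ref{thm:equiv}}
Let $\Sigma$ be a regular notion of sufficiency.
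\begin{enumerate}
\item $\Con(\Sigma)$ agrees with \MHP{} iff $\Sigma=\{\AW\}$, in which case the two are equivalent.
\item $\Con(\Sigma)$ agrees with neither \OHP{} nor \UHP.
\item $\Min(\Sigma)$ agrees with none of the three HP definitions.
\end{enumerate}
\end{restated}

\begin{proof}
The first claim follows from Theorem \ref{thm:impl} and Beckers's equivalence.

\medskip\noindent\emph{Second claim.} If $\Con(\Sigma)$ agrees with either definition, then it implies \OHP{} and is implied by \UHP. Consider the following setting, which is Beckers's Example 7.13 with an extra intermediate variable:
\[Y=A\lor(D\land E),\qquad D=X,\qquad E=\lnot A,\qquad A=X=1.\]
Here $X=1$ is a cause according to \UHP, with witness $(A=0,E=1)$. AC2(a) is clear. Every intervention in AC2(b) results in $D=1$ and in $A=1$ or $E=1$. So $X=1$ is part of a cause according to $\Con(\Sigma)$. As $X$ is not a parent of $Y$, Corollary \ref{cor:parents} makes it part of a cause according to \MHP. But every set that satisfies AC2 of \MHP{} contains $A$, and $A=1$ satisfies it alone, with $E$ held at $0$. This contradicts AC3.

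\medskip\noindent\emph{Third claim.} Suppose first that $\Min(\Sigma)$ agrees with \MHP{} or \UHP. Then it implies \UHP{} and is implied by \MHP. Let $K$ be Beckers's Example 7.11:
\[Y=(X\land D)\lor A,\qquad D=A,\qquad A=X=1.\]
In $K|_{D=1}$ we have $Y=X\lor A$, and $(X=1,A=1)$ is a cause according to \MHP. By Lemma \ref{lem:min}, $X=1$ is a cause according to $\Min(\Sigma)$ in $K|_{D=1}$, and hence in $K$. So it is part of a cause in $K$ according to \UHP. For that definition, $A=1$ satisfies AC2 with the empty witness, and $D=1$ does so with witness $A=0$. By AC3, $X=1$ must therefore be a cause by itself. AC2(a) forces its witness to include $A=0$. But $K\sat[X\gets1,A\gets0]Y\neq y$, which contradicts AC2(b).

Suppose next that $\Min(\Sigma)$ agrees with \OHP. Let $K$ be the prisoner example of \citet{hopkins}, in which $D$ is a root:
\[Y=(X\land D)\lor A,\qquad A=X=1,\qquad D=0.\]
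Here $X=1$ is a cause according to \OHP, with witness $(A=0,D=1)$. So it is a cause according to $\Min(\Sigma)$, with some standard $\Phi$ and witness $\vec W\subseteq\{A,D\}$. Fixing $A$, $D$, or both at their actual values leaves $X$ without children. In those residuals $X=1$ is a cause according to neither definition. Lemma \ref{lem:min} thus gives $\vec W=\emptyset$, which means that $K|_{X=1}\in\Phi$ and $K\notin\Phi$.

By R3, $K|_{X=1,D=0}\in\Phi$. Since $X=1$ is not a cause in $K|_{D=0}$, it follows that $K|_{D=0}\in\Phi$. Together with $K\notin\Phi$, this makes $D=0$ a cause in $K$ according to $\Min(\Sigma)$. It is not a cause according to \OHP, because there is no intervention under which raising $D$ from $0$ to $1$ changes $Y$ from $y$ to $\bar y$.
\end{proof}

\section*{Dropping Regularity}

\begin{restated}{Theorem \ref{thm:trilemma}}
No definition $\Con(\Sigma)$ counts $BT=1$ by itself as a cause in \textup{\textbf{Overdetermination}}, does not do so in \textup{\textbf{Late Preemption}}, and is strongly counterfactual. In particular, $\Con(\Sigma)$ is never equivalent to \OHP{} or \UHP.
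\end{restated}

\begin{proof}
Let $K_1$, $K_2$, $K_3$ have the root $ST=1$, the equations $SH=ST$ and $Y=SH\lor BH$, and respectively the equations $BH=1$, $BH=\lnot SH$, and $BH=0$. With $BT$ as the switch variable, \textbf{Overdetermination} is $\langle K_1,K_3\rangle$, \textbf{Late Preemption} is $\langle K_2,K_3\rangle$, and \textbf{Guarantee} is $\langle K_1,K_2\rangle$.

Suppose $BT=1$ is a cause in \textbf{Overdetermination}, so that $K_1|_{\vec w^*}\in\Phi$ and $K_3|_{\vec w^*}\notin\Phi$ for some $\Phi$ and $\vec W$. These residuals differ, so $BH\notin\vec W$. Thus $\vec W\subseteq\{ST,SH\}$, and $\vec w^*$ is actual in all three versions. If $K_2|_{\vec w^*}\in\Phi$, then $BT=1$ is a cause in \textbf{Late Preemption}. Otherwise it is a cause in \textbf{Guarantee}. In that setting, an intervention that fixes $BH$ makes $Y$ independent of $BT$, and any other intervention results in $Y=y$. So $\Con(\Sigma)$ is then not strongly counterfactual.

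\OHP{} and \UHP{} meet all three demands. They are strongly counterfactual by AC2(a) and AC2(b) with $\vec Z=\emptyset$. In \textbf{Overdetermination}, $SH=0$ is a witness for $BT=1$. In \textbf{Late Preemption}, a witness that satisfies AC2(a) results in $SH=0$ and does not include $BH=1$. AC2(b) then fails when $BH$ is held at its actual value $0$.
\end{proof}

\begin{restated}{Proposition \ref{pro:R3}}
There is a notion $\Sigma$ satisfying R1, R2, and R4 such that $\Min(\Sigma)$ is equivalent to \OHP.
\end{restated}

\begin{proof}
Call $V\neq Y$ \emph{idle} in $L$ if $V=v^*$ is not a cause in $L$ according to \OHP. A \emph{reduction} is a step from $L$ to $L|_{v^*}$ with $V$ idle in $L$. For $K\in\AW$, let $\Psi_K$ consist of the settings from which zero or more reductions lead either to $K$ or to a setting in which $F_Y$ is constantly $y$. Let $\Sigma$ be the family of all $\Psi_K$. Reductions preserve the value of $Y$, which gives R1. R2 is immediate, and R4 holds because a variable without children is idle.

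Both definitions have only singleton causes. Suppose $X=x$ is a cause in $L$ according to $\Min(\Sigma)$, so that $L|_{x,\vec w^*}\in\Psi_K$ and $L|_{\vec w^*}\notin\Psi_K$. Then $X$ is not idle in $L|_{\vec w^*}$. Adding $\vec W=\vec w^*$ to a witness for this shows that $X=x$ is a cause in $L$ according to \OHP.

Conversely, let $X=x$ be such a cause and put $K=L|_x$. As $K\in\Psi_K$, it suffices to show that $L\notin\Psi_K$. Reductions cannot lead from $L$ to $K$, since that would take a single step removing $X$, which is not idle. Next consider a reduction from $L'$ to $L'|_{v^*}$ such that $F_Y$ is constantly $y$ in the latter. Then $F_Y$ is constantly $y$ in $L'$ too, for an assignment at which $F_Y\neq y$ would provide a contrast value and a witness for $V=v^*$. But $F_Y$ is not constant in $L$, where $Y=y$ has a cause. So reductions cannot lead from $L$ to a setting of that kind either.
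\end{proof}

\section*{Original HP vs Updated HP}

\begin{lemma}\label{lem:labels}
Let $K_1,K_2,K_3\in\AW$ be pairwise compatible. Suppose $X=1$ is a cause in $\langle K_1,K_3\rangle$ according to $\Con(\Sigma)$, with witness $\vec W$. Assume that the standards are labelled and $\vec W$ has the same actual values in $K_1$ and $K_2$, or that they are informed and all variables do. Then $X=1$ is a cause in $\langle K_1,K_2\rangle$ or in $\langle K_2,K_3\rangle$, or $\Con(\Sigma)$ is not strongly counterfactual.
\end{lemma}

\begin{proof}
Let $H$ be $K_2$ with an additional root $X$ that has no children and has the actual value $0$. Consider the standard that makes $X=1$ a cause in $\langle K_1,K_3\rangle$. In $H$ and in the three switches, its verdict on $(X=i,\vec W=\vec w^*)$ is determined by $i$ and by the setting $K_j$ that results from fixing $X=i$. In the list
\[(1,K_1),\qquad(0,K_2),\qquad(1,K_2),\qquad(0,K_3)\]
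it accepts the first entry and rejects the last. So some accepted entry is directly followed by a rejected one. Depending on where this happens, $X=1$ is a cause in $\langle K_1,K_2\rangle$, or $X=0$ is a cause in $H$, or $X=1$ is a cause in $\langle K_2,K_3\rangle$. In the second case $\Con(\Sigma)$ is not strongly counterfactual.
\end{proof}

\begin{restated}{Theorem \ref{thm:rich}}
Theorem \ref{thm:trilemma} holds for families of labelled standards. For some family $\Sigma$ of informed standards, $\Con(\Sigma)$ is equivalent to \OHP. For no such family is it equivalent to \UHP.
\end{restated}

\begin{proof}
\emph{First claim.} Use $K_1,K_2,K_3$ from the proof of Theorem \ref{thm:trilemma}, and let $\vec W$ be a witness for $BT=1$ in \textbf{Overdetermination}. If $BH\notin\vec W$, then Lemma \ref{lem:labels} shows that the second or third demand fails. If $BH\in\vec W$, then the same two assignments and residuals arise in \textbf{Guarantee}, where $BH=1$ is also actual. So $BT=1$ is a cause there, and the third demand fails.

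\medskip\noindent\emph{Second claim.} Take one standard for each assignment $\vec T=\vec t$. It accepts $\vec S=\vec s$ in $K$ iff $\vec T$ consists of variables of $K|_{\vec s}$, we have $K|_{\vec s}\sat Y=y$, and
\[K|_{\vec s}\sat[\vec T\gets\vec t,\vec Z\gets\vec z^*]Y=y\quad\text{for all $\vec Z$ disjoint from $\vec S\cup\vec T$.}\]
Here $\vec z^*$ are the actual values in $K$, so the standard is informed. We show that, given AC1, the two versions of AC2 coincide.

If $\vec T=\vec t$ is a witness for \OHP, then its standard accepts $\vec x$ and rejects $\vec x'$. Conversely, suppose the standard for $\vec T=\vec t$ accepts $(\vec x,\vec w^*)$ and rejects $(\vec x',\vec w^*)$. If $K|_{\vec x',\vec w^*}\sat Y\neq y$, then $\vec W=\vec w^*$ is a witness for \OHP. Otherwise there is a set $\vec Z_0$ with
\[K\sat[\vec X\gets\vec x',\vec W\gets\vec w^*,\vec T\gets\vec t,\vec Z_0\gets\vec z_0^{\,*}]Y\neq y.\]
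This is AC2(a) for the witness $(\vec w^*,\vec t,\vec z_0^{\,*})$. AC2(b) holds because the acceptance of $(\vec x,\vec w^*)$ covers all $\vec Z\supseteq\vec Z_0$.

\medskip\noindent\emph{Third claim.} Take three settings with the root $A=1$ and the equations
\[
\begin{array}{lll}
K_1:& D=\lnot A,& Y=A\lor D;\\
K_2:& D=0,& Y=A\lor D;\\
K_3:& D=0,& Y=A.
\end{array}
\]
They are pairwise compatible and have the same actual values. According to \UHP, $X=1$ is a cause in $\langle K_1,K_3\rangle$ with witness $(A=0,D=1)$. Indeed, this intervention gives $Y\neq y$ in $K_3$, each of its four restrictions gives $Y=y$ in $K_1$, and no variables remain for $\vec Z$.

In the other two switches, AC2(a) forces the witness to include $A=0$. In $\langle K_1,K_2\rangle$ it also excludes $D=1$, so AC2(b) fails because $K_1\sat[A\gets0,D\gets0]Y\neq y$. In $\langle K_2,K_3\rangle$, AC2(b) fails because $K_2\sat[A\gets0]Y\neq y$. Thus $X=1$ is a cause in neither. Since \UHP{} is strongly counterfactual, Lemma \ref{lem:labels} shows that it is not equivalent to $\Con(\Sigma)$.
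\end{proof}

\end{document}
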